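# The Kissing Number Bound: The Cost of Many-Class Nearest Neighbor Accuracy in Logarithmic Dimension, Under a Partial Match Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how quickly a classifier can predict if it must be as accurate as $k$ nearest neighbors ($k$-NN) on every distribution.

A classifier only has to output a label, and it may use any rule to do so. The IOC algorithm of Liu, Yang and Moore exploits both freedoms. We ask how much they can be worth.

Consider $n$ training points in dimension $d=\Theta(\log n)$, with $O(\log n)$-bit coordinates and polynomial storage. Let $\tau_d$ be the kissing number, and let $K=\min(n,k\tau_d)$. We show unconditionally that, for every $\delta>0$, the exact neighbors of a query distributed like the data can be found in expected time $Kn^{\delta}$.

We then prove a matching lower bound for $k\le n^{1-\Omega(1)}$, assuming that partial match has no polynomial-size data structure with strongly sublinear query time. For infinitely many $n$ there is a many-class distribution on which $k$-NN has accuracy $1-o(1)$, while every polynomial-size classifier with prediction time $Kn^{-\delta}$ has accuracy $o(1)$, however it was trained. For two classes we obtain the bound $Kn^{-\delta}/\sqrt k$, which is tight when $k=n^{o(1)}$. In polylogarithmic dimension, where $K=n$, the lower bounds follow from the non-uniform Strong Exponential Time Hypothesis.

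**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** k nearest neighbor, prediction time, kissing number, boosting, partial match

## 1. INTRODUCTION

Our subject is the computational price of the accuracy of $k$-NN. Liu, Yang and Moore [13] observed that classification seems to ask for less than search, since only the winning label is needed. For many classes they also replaced the plurality vote by an elimination tournament, IOC, and measured large speed-ups at little cost in accuracy. This suggests a general question. Is there some rule that is always about as accurate as $k$-NN and polynomially faster than finding the neighbors?

We answer the question for $n$ training points with $O(\log n)$-bit coordinates, dimension $d=\Theta(\log n)$, polynomial storage, and $k\le n^{1-\Omega(1)}$. The neighbors of a typical query can be found in time about $\min(n,k\tau_d)$, where $\tau_d$ is the kissing number. With many classes, and under a hypothesis on partial match, no classifier can be polynomially faster on all distributions. A faster one cannot even reach 1% accuracy on all the distributions where $k$-NN reaches 99%. The bound covers IOC, approximate search, prototypes and learned models alike, and it allows unlimited training time and data.

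The lower bounds are conditional, although the reductions behind them are not. For two classes our bounds differ by a factor of $\sqrt k$, and we do not close this gap.

## 2. KISSING NUMBERS

We begin with the model. Logarithms are to base 2. Points lie on the grid $\{0,\dots,2^b-1\}^d$ with $b=\lceil 2\log n\rceil$, and distances are Euclidean. We write $r_k(x)$ for the distance from $x$ to its $k$-th nearest training point. Distance ties are broken by position in the training set, and ties in the vote by smallest label.

A *program of size $S$ and time $T$* is a word RAM program that, with its stored data, occupies $S$ words of $O(\log n)$ bits and always stops within $T$ steps. A *classifier* is a program that maps points to labels. Its *accuracy* is the probability that it labels a random example correctly. For $k$-NN, this probability is also taken over $n$ independent training examples.

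The kissing number $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles of at least $60^\circ$. For large $d$ we have $2^{0.207d}\le\tau_d\le 2^{0.402d}$ [4]. Let $P_d(R)$ be the largest number of points in a closed ball of radius $R$ with pairwise distances of at least 1. The following lemma says that small changes of radius or dimension have little effect on this number.

**Lemma 1.** *Let $0<\varepsilon\le 1/10$ and $d\ge1/\varepsilon$. Then*

*(a) $\tau_d\le P_d(1)\le\tau_d+1$;*

*(b) $P_d((1+\varepsilon)R)\le 2e^{61\varepsilon d}P_d(R)$ for all $R>0$;*

*(c) $P_d(1)\le(6/\varepsilon)^jP_{d-j}(1/(1-\varepsilon))$ for $1\le j<d$.*

*Proof.* (a) The left inequality is immediate. If two nonzero points of the unit ball are at distance at least 1, they span a longest side of their triangle with the origin. They therefore subtend an angle of at least $60^\circ$.

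(b) After scaling, it suffices to show that for any finite subset of the ball of radius $1+\varepsilon$, some unit ball contains a fraction $e^{-61\varepsilon d}/2$ of it. Draw a center $y\sim N(0,(\varepsilon/d)I)$, and fix $x$ with $\|x\|\le1+\varepsilon$. The symmetric set
$$A=\{y':\|y'\|^2\le4\varepsilon,\ |\langle x,y'\rangle|\le2\varepsilon\|x\|\}$$
has probability at least $1/2$, by the Markov and Chebyshev inequalities. Put $h=10\varepsilon x$. If $y\in h+A$, then
$$\|x-y\|^2\le(1-9\varepsilon)^2+4.4\varepsilon+4\varepsilon\le1.$$
Shifting a symmetric set by $h$ multiplies its Gaussian measure by at least $\exp(-d\|h\|^2/2\varepsilon)\ge e^{-61\varepsilon d}$. Now average over the points $x$.

(c) Partition the unit ball of $\mathbb R^j$ into at most $(6/\varepsilon)^j$ sets of diameter at most $\varepsilon$, and group the points by their last $j$ coordinates. Within a group, the projections to the other coordinates are at least $1-\varepsilon$ apart. ∎

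## 3. THE COST OF k-NN ACCURACY

### 3.1 Previous solutions and their problems

The algorithms of [12, 13] prune metric trees and come with no sublinear time guarantee. Approximate search controls distances, which by itself says nothing about accuracy. Denoised subsamples [19] retain the convergence rates of $k$-NN at a lower prediction cost, but under smoothness assumptions.

Known hardness results for nearest neighbor search [15, 17] do not rule out a fast classifier, for three reasons. A classifier sees queries distributed like its training data. It may err on many of them. And it need not simulate $k$-NN, as long as it predicts the true label. The first difference really does help, as Theorem 1 shows. With many classes the other two add nothing, under our hypothesis.

### 3.2 High-level description

Both bounds come from counting *hubs*, meaning training points that are near neighbors of many other points.

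A training point can be a near neighbor of only about $k\tau_d$ other sample points, because those points must keep away from one another. A query is exchangeable with the sample, so on average it has only about $k\tau_d$ plausible neighbors. We store these in advance.

For the lower bound, we hide a hard search problem in a tiny cluster of hubs. We surround the cluster with queries in about $\tau_d$ well-separated directions. Each direction can hold about $k$ training points before these crowd the hubs out of the vote. The cluster can therefore contain about $k\tau_d$ hubs while carrying a vanishing share of the probability. The $k$-NN rule solves the hidden problem. Any classifier with noticeable accuracy can be boosted into a data structure that solves it on every query.

### 3.3 The search algorithm

The structure is an approximate Voronoi diagram [8, 9] with candidate lists. Fix a small rational $\varepsilon>0$. Call a dyadic cube of the grid, with lowest corner $y$, *fine* if its diameter is at most $\varepsilon r_k(y)$. Single points are fine.

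Starting from the whole grid, split every cube that is not fine into its $2^d$ children. A leaf with $r_k(y)=0$ is a single point, and it stores its $k$ neighbors. Every other leaf stores the list of training points within distance $(1+2\varepsilon)r_k(y)$ of $y$. A query descends to its leaf and selects its $k$ nearest points from the list.

### 3.4 Theoretical analysis

We use the orthogonal vectors form of partial match. A set of Boolean vectors is stored, and a query $q$ asks whether some stored $a$ has $\langle a,q\rangle=0$.

**Hypothesis 1 (partial match).** For all $\delta>0$ and $C$ there is $c'$ such that, for infinitely many $n$, some set of $n$ vectors in $\{0,1\}^{\lceil c'\log n\rceil}$ has no query program of size $n^C$ and time $n^{1-\delta}$.

**Hypothesis 2 (non-uniform SETH).** For every $\delta>0$ there is a clause width for which satisfiability on $m$ variables cannot be decided by a word RAM in time $2^{(1-\delta)m}$, given $2^{(1-\delta)m}$ words of advice that depend only on $m$.

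The version of Hypothesis 1 with polynomial preprocessing *time* follows from ordinary SETH [18]. We assume the stronger version, which bounds only the size. It is consistent with the structures of [2, 6], whose savings vanish as $c'$ grows.

From here on, $K=\min(n,k\tau_d)$.

**Theorem 1.** *Fix $c,\delta>0$, and let $d=\lceil c\log n\rceil$ and $1\le k\le n$. For suitable $\varepsilon$, the structure of Section 3.3 is built in polynomial time and returns the exact $k$ nearest neighbors of every query. If the training points and the query are i.i.d. from any distribution on the grid, the expected query time is at most $Kn^\delta$ for large $n$.*

**Theorem 2.** *Assume Hypothesis 1. Fix $c,\delta>0$, $\kappa<1$ and $C$. Let $d=\lceil c\log n\rceil$, and let $k=k(n)\le n^\kappa$. There is $\eta>0$ such that each of the following holds for infinitely many $n$.*

*(a) There is a distribution with at most $n$ classes on which $k$-NN has accuracy at least $1-n^{-\eta}$, and every classifier of size $n^C$ and time $Kn^{-\delta}$ has accuracy at most $n^{-\eta}$.*

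*(b) There is a two-class distribution on which $k$-NN has accuracy at least $1-n^{-\eta}$, and every classifier of size $n^C$ and time $Kn^{-\delta}/\sqrt k$ has accuracy at most $1/2+n^{-\eta}$.*

**Theorem 3.** *Assume Hypothesis 2 instead, and fix $\delta$, $\kappa$, $C$ and $k(n)$ as above. For every sufficiently large integer $p$, the conclusions of Theorem 2 hold with $d=\lceil\log^p n\rceil$, where $K=n$.*

**Remarks.** Stopping the search of Theorem 1 after $Kn^{2\delta}$ steps loses at most $n^{-\delta}$ in accuracy. So, under Hypothesis 1, Theorems 1 and 2(a) determine the exponent of the many-class prediction time. Theorem 2(b) does the same for two classes when $k=n^{o(1)}$.

For such $k$, strongly sublinear prediction is possible when $c\le2.4$, and under Hypothesis 1 it is impossible when $c\ge4.9$. The exact threshold depends on the growth rate of $\tau_d$, which is unknown.

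The hard distributions are artificial, so the theorems do not conflict with the speed-ups measured in [13]. They show that such speed-ups must come from further properties of the data.

### 3.5 Proof of Theorem 1

Take $\varepsilon\le1/150$, and put $\alpha=5\varepsilon$.

*Size.* A cube of side $2^j$ that is not fine has its corner within $2^j\sqrt d/\varepsilon$ of a training point. A ball of radius $R\sqrt d$ has volume at most $(\sqrt{2\pi e}\,R)^d$. Each training point therefore accounts for at most $(9/\varepsilon)^d$ such cubes per level. The tree has $O(bn(18/\varepsilon)^d)=n^{O(1)}$ nodes, and each is built in polynomial time.

*Correctness.* Let $x$ lie in a leaf with corner $y$ and $r_k(y)>0$. Since $r_k$ is 1-Lipschitz,
$$(1-\varepsilon)r_k(y)\le r_k(x)\le(1+\varepsilon)r_k(y).$$
Every training point within $r_k(x)$ of $x$ is thus on the list. Every listed point is within $(1+3\varepsilon)r_k(y)\le(1+\alpha)r_k(x)$ of $x$.

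*Time.* Let $x_0$ be the query and $x_1,\dots,x_n$ the training points. Let $r^{(j)}$ be the distance from $x_j$ to its $k$-th nearest neighbor among the other $n$ points. Draw an arc $j\to i$ if $j\ne i$, $r^{(j)}>0$ and $\|x_j-x_i\|\le(1+\alpha)r^{(j)}$. The length of the scanned list is at most the out-degree of $0$. By exchangeability, the expected out-degree equals the expected in-degree.

Fix $i$. The positive values $r^{(j)}$ lie in $[1,2^b\sqrt d]$, so they fall into $O(b/\alpha)$ intervals of the form $[\rho,(1+\alpha)\rho)$. Consider the tails of the arcs into $i$ that belong to one interval. They lie within $(1+\alpha)^2\rho$ of $x_i$, and each has at most $k-1$ other points at distance less than $\rho$. Greedy selection yields a $1/k$ fraction of them with pairwise distances at least $\rho$. By Lemma 1, the in-degree is at most
$$O(b/\alpha)\cdot k\,P_d(1+3\alpha)=O(b/\alpha)\cdot k\,\tau_d\,e^{183\alpha d}.$$
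Choose $\varepsilon$ so that $e^{183\alpha d}\le n^{\delta/2}$. A list never has more than $n$ points, and descent and selection add only polylogarithmic factors. ∎

## 4. THE LOWER BOUNDS

### 4.1 Parameters

We prove both parts of Theorem 2 together. Increasing $C$ or decreasing $\delta$ strengthens the claim, so assume $C\ge1$ and $\delta\le\min(1-\kappa,c/5)$. Then $K/k\ge n^\delta$ for large $n$. Put $\zeta=\delta/10$, $\eta=\zeta/2$ and $\gamma=n^{-\eta}$.

Let $\lambda=n^\zeta$ in part (a), and $\lambda=\sqrt k\,n^\zeta$ in part (b). Define
$$s=\Big\lfloor\frac{K}{kn^\zeta}\Big\rfloor,\qquad g=\Big\lceil\frac{n^{1+\zeta}}{ks}\Big\rceil,\qquad \nu=\frac ng,\qquad N=\Big\lfloor\frac{\nu}{\lambda n^\zeta}\Big\rfloor .$$
The construction has $g$ copies of a gadget. Each copy has $s$ directions and at most $N$ hubs, and receives $\nu$ training points on average. Let $T$ be the time bound in the part being proved. The definitions give
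$$n^{9\zeta}-1\le s\le\tau_dn^{-\zeta},\qquad \tfrac12ksn^{-\zeta}\le\nu\le ksn^{-\zeta},\qquad 1\le T=O(Nn^{-6\zeta}).$$
In part (a) we also have $k\le T$.

**Definition 1.** A *matching instance* consists of sets $U,V\subset\mathbb Z^{d_1}$ with the following properties.

1. $|U|\le N$, $\log|V|=n^{o(1)}$, and all vectors have norm $n^{o(1)}$.
2. $\langle u,v\rangle\ge0$ for all $u\in U$ and $v\in V$.
3. Each $v\in V$ is orthogonal to exactly one vector $u(v)\in U$.

Put $d_2=d-d_1-1$. We need a constant $\varepsilon\in(0,1/30]$ with
$$P_{d_2}(1-\varepsilon)\ge s+1.\tag{1}$$
Since $1/(1-\varepsilon)\le(1+3\varepsilon)(1-\varepsilon)$, Lemma 1 gives
$$\tau_d\le(6/\varepsilon)^{d_1+1}\cdot2e^{183\varepsilon d}\,P_{d_2}(1-\varepsilon).$$
Choose $\varepsilon$ with $e^{183\varepsilon d}\le n^{\zeta/2}$. Then (1) holds for large $n$ whenever $d_1=o(\log n)$.

### 4.2 The distribution

Fix a matching instance that satisfies (1). Let $M=n^{o(1)}$ be an integer larger than all norms in $U\cup V$, and let $\Gamma=\lceil10(M^3+d)/\varepsilon\rceil$.

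At most one point of a packing as in (1) has norm below $1/2$. Take $s$ other points, scale them by $\Gamma$, and round them to integers. This gives a set $Z\subset\mathbb Z^{d_2}$ of *directions* such that, for distinct $z,z'\in Z$,
$$2M^3<\|z\|\le\Gamma,\qquad\|z-z'\|>\|z\|+2M^3.\tag{2}$$

The gadget lies in $\mathbb R^{d_1}\times\mathbb R\times\mathbb R^{d_2}$ and has three kinds of points:

- a *hub* $(u,0,0)$ for each $u\in U$;
- one *filler* $(0,M,0)$;
- a *probe* $(-M^2v,0,z)$ for each $v\in V$ and $z\in Z$.

All have norm at most $2\Gamma$. Place $g$ copies of the gadget at spacing $10\Gamma$ along one axis. The whole configuration has extent at most $n^{1+o(1)}$, so a translate of it fits in the grid.

Consider the probe $(-M^2v,0,z)$, and subtract $M^4\|v\|^2+\|z\|^2$ from its squared distances within its copy. What remains is $M^2$ for the filler and $\|u\|^2+2M^2\langle u,v\rangle$ for the hub $u$. The latter is below $M^2$ if $u=u(v)$, and at least $2M^2$ otherwise. Probes with the same direction are within distance $2M^3$, every hub is at distance at least $\|z\|$, and the filler is within $\|z\|+2M^3$. By (2), the probe sees the following groups in strictly increasing order of distance:

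1. the probes with the same copy and direction;
2. the hub $u(v)$ of its copy;
3. the filler of its copy;
4. everything else.

Let $f$ be a labelling of $U$, and let $\pi$ be a distribution on $V$. To draw an example, first choose a copy uniformly. Within it, choose each hub with probability $\lambda/\nu$ and the filler with probability $kn^\zeta/\nu$. Otherwise choose a probe, with $v\sim\pi$ and $z$ independent and uniform. Hubs and fillers have total probability at most
$$N\lambda/\nu+2n^{2\zeta}/s\le2n^{-\zeta}.\tag{3}$$

A hub has label $f(u)$, and a probe has label $f(u(v))$. The filler's label and the *admissible* pairs $(f,\pi)$ depend on the part.

- In (a), the filler's label is uniform over $k$ extra classes. The pair is admissible if $f$ is injective and $\pi\{v:u(v)=u\}\le2/k$ for all $u$. There are at most $N+k\le n$ classes.
- In (b), the filler's label is a fair bit. The pair is admissible if $f$ is binary and $f(u(v))$ is a fair bit under $\pi$.

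**Lemma 2.** *For every admissible pair, $k$-NN has accuracy $1-O(n^{-\zeta})$.*

*Proof.* By (3) we may assume that the query is a probe. The expected number of training probes with its copy and direction is at most $\nu/s\le kn^{-\zeta}$. So there are fewer than $k/3$ of them, except with probability $3n^{-\zeta}$.

The matching hub appears $\lambda$ times in expectation, and the filler $kn^\zeta$ times. By Chernoff bounds they appear at least $\lambda/2$ and $k$ times, except with probability $e^{-\Omega(n^\zeta)}$.

Assume these events. The voters then come from the first three groups. If the $k$-th neighbor is an occurrence of the hub, the correct label has more than $2k/3$ votes and wins. Otherwise the hub casts at least $\lambda/2$ votes, and at most $k$ votes come from probes and fillers.

Condition on the query and on the whole training set, except for the vectors $v$ of the training probes and the labels of the fillers. This determines the events above and the set of voters. The probe and filler votes remain independent.

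In (a), each of these votes goes to any given label with probability at most $2/k$. With $t=\lceil\lambda/2\rceil$, some label receives $t$ of them with probability at most $n2^t/t!$. In (b), they are fair bits. By Hoeffding's inequality they favor the wrong label by $\lambda/2$ or more with probability at most $e^{-n^{2\zeta}/8}$. Both probabilities are $o(n^{-\zeta})$. ∎

### 4.3 From classifiers to search

**Lemma 3.** *Suppose statement (a) or (b) of Theorem 2 fails at a large $n$. Then every matching instance satisfying (1), with the parameters of that part, has a program of size $n^{C+1}$ and time $Nn^{-5\zeta+o(1)}$ that maps every $v\in V$ to $u(v)$.*

*Proof.* Take an admissible pair. By Lemma 2, $k$-NN has accuracy at least $1-\gamma$. Since the statement fails, some classifier of size $n^C$ and time $T$ has accuracy above $\gamma$ in (a), or above $1/2+\gamma$ in (b).

Use (3), and fix the best copy and direction by averaging. We obtain a program of time $Tn^{o(1)}$ that computes $f(u(v))$ for $v\sim\pi$. It succeeds with probability at least $\gamma/2$ in (a), and at least $1/2+\gamma/2$ in (b).

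*Part (a).* Let $f$ number the elements of $U$. We cover $V$ greedily. Let $V'$ be the set not yet covered, and call $u$ *heavy* if $u=u(v)$ for more than $|V'|/k$ vectors $v\in V'$. Fewer than $k\le T$ vectors are heavy.

If the heavy vectors account for at least half of $V'$, a program that scans them finds $u(v)$ on that half. Otherwise the uniform distribution on the rest of $V'$ is admissible, and the resulting program finds $u(v)$ on a $\gamma/4$ fraction of $V'$. Hence $n^{o(1)}/\gamma$ programs cover $V$. Run them all, and check their outputs by computing inner products.

*Part (b).* Let $f(u)$ be one bit of the index of $u$, and let $\pi$ be any distribution on $V$. If $f(u(v))$ takes some value with probability at least $1/2+\gamma/8$, a constant program succeeds with that probability. Otherwise, rescaling the two label classes gives an admissible distribution within total variation distance $\gamma/8$ of $\pi$. Its program succeeds under $\pi$ with probability at least $1/2+3\gamma/8$.

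By the minimax theorem, some distribution over these programs succeeds with probability at least $1/2+\gamma/8$ on each $v\in V$. By Hoeffding's inequality and a union bound, the majority of some $n^{o(1)}/\gamma^2$ programs is correct on all of $V$. Do this for each of the $O(\log n)$ bits of the index.

In both parts we run at most $n^{\zeta+o(1)}$ programs. The total time is $Tn^{\zeta+o(1)}\le Nn^{-5\zeta+o(1)}$, and the total size is at most $n^{C+1}$. ∎

We next remove the restrictions that $U$ is small and that matches are unique.

**Lemma 4.** *Make the assumption of Lemma 3. Let $U_0,V_0$ satisfy (1) and properties 1 and 2 of Definition 1, except that $U_0$ may have up to $n$ elements. Then a program of size $n^{C+3}$ and time $n^{1-5\zeta+o(1)}$ decides, for every $v\in V_0$, whether $v$ is orthogonal to some $u\in U_0$.*

*Proof.* Split $U_0$ into at most $\lceil n/N\rceil$ groups of size at most $N$. Suppose $v$ has $t\ge1$ orthogonal vectors in a group. Sample the group at rate $2^{-i}$, where $2t\le2^i<4t$. Exactly one of the $t$ vectors survives with probability at least $1/8$.

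Take $O(1+\log|V_0|)$ samples at each of the $O(\log n)$ rates. By a union bound, we can fix $n^{o(1)}$ subsets of the group so that every such $v$ has exactly one orthogonal vector in some subset. Each subset forms a matching instance with the vectors of $V_0$ that have exactly one orthogonal vector in it.

On a query, run the programs of Lemma 3 for all groups and subsets, and check their outputs. A reported match is always correct, and a match is found whenever one exists. ∎

### 4.4 Proof of Theorem 2

Suppose (a) or (b) fails for all large $n$. Fix any $c'$, let $D=\lceil c'\log n\rceil$, and take $n$ vectors in $\{0,1\}^D$. We reduce the dimension by the method of Williams [17].

Pad with zeros and split the coordinates into $\ell=\lceil D/w\rceil$ blocks of length $w=\lceil\log^{2/3}n\rceil$. Put $B=D+1$. For a stored vector $a$ and a query $q$, define
$$A_j=\sum_{i=0}^{w-1}a_{j,i}B^i,\qquad Q_j=\sum_{i=0}^{w-1}q_{j,i}B^{w-1-i},\qquad F=\sum_{j=1}^{\ell}A_jQ_j.$$
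When $F$ is expanded, each power of $B$ has coefficient at most $D$, so there are no carries. The coefficient of $B^{w-1}$ is $\langle a,q\rangle$.

Let $\mathcal T$ be the set of integers in $[0,B^{2w-1})$ whose digit at $B^{w-1}$ is zero. Then $|\mathcal T|=n^{o(1)}$, and $\langle a,q\rangle=0$ exactly when $F\in\mathcal T$. For $t\in\mathcal T$ put
$$u_a=(A_1,\dots,A_\ell,1)^{\otimes2},\qquad v_{q,t}=(Q_1,\dots,Q_\ell,-t)^{\otimes2}.$$
We have $\langle u_a,v_{q,t}\rangle=(F-t)^2\ge0$.

Let $U_0$ and $V_0$ be the sets of all these vectors. Their norms are $n^{o(1)}$, and $\log|V_0|=O(\log n)$. Their dimension is $d_1=(\ell+1)^2=O(\log^{2/3}n)$, so (1) holds.

Apply Lemma 4, and answer $q$ by trying every $t\in\mathcal T$. For all large $n$, this is a query program of size $O(n^{C+3})$ and time $n^{1-4\zeta}$. Neither exponent depends on $c'$, which contradicts Hypothesis 1. ∎

### 4.5 Proof of Theorem 3

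Use the parameters of Section 4.1 with $K=n$ and $\delta\le1-\kappa$. Suppose that, for some $p\ge2$, (a) or (b) fails for all large $n$.

Take $n=2^h$. Index coordinates by the clauses of width at most $p-1$ on $h$ variables, so that $d_1=O(h^{p-1})$. For each assignment, let $U_0$ contain the indicator vector of the clauses it falsifies. Let $V_0=\{0,1\}^{d_1}$. A formula is satisfiable exactly when the indicator vector of its clauses is orthogonal to a member of $U_0$.

Here $d_2\ge h^p/2$ for large $h$. By Lemma 1(a) and (b), $P_{d_2}(1-\varepsilon)\ge2^{d_2/10}>n$ for a small absolute constant $\varepsilon$, so (1) holds. Lemmas 2–4 use the dimension only through (1) and $d=n^{o(1)}$. They give a program of size $2^{(C+3)h}$ and time $2^{(1-4\zeta)h}$ that decides all these formulas.

Given a formula on $m$ variables, take $h=\lceil m/(2C+6)\rceil$ and use this program as advice. Enumerate the values of $m-h$ variables, and run the program on each residual formula. The advice has size $O(2^{m/2})$. The time is $2^{(1-2\zeta/(C+3))m}$, up to a polynomial factor. This saving does not depend on $p$, so it contradicts Hypothesis 2 once $p$ is large enough. ∎

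## 5. RELATED WORK

Exact evaluation of the many-class rule has been studied in fixed dimension as the chromatic $k$-NN problem [10]. Williams [17] and Rubinstein [15] prove conditional hardness of exact and approximate search on worst-case inputs. Other hardness results concern fitting a particular representation, such as a condensed training set [7]. We know of no earlier lower bound on the prediction time of arbitrary classifiers that are only required to compete with the accuracy of $k$-NN.

The closest predecessor of Theorem 1 is Clarkson's analysis of queries that are exchangeable with the data [3]. Bounds on in-degrees in neighbor graphs go back to Stone [16], and Miller, Teng, Thurston and Vavasis [14] state them in terms of $\tau_d$. The subdivision follows [8, 9], and Lemma 1(b) is an averaging argument of the Elias–Bassalygo type. Theorem 1 combines these ideas so that the exponent of $\tau_d$ is preserved. The kissing number also governs a different problem, recovering a hidden point set from nearest neighbor queries [1].

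Several steps of the lower bound are borrowed. The minimax step is the argument behind boosting [5] and hard-core distributions [11]. The sampling in Lemma 4 is Valiant–Vazirani isolation, and the dimension reduction is from [17]. Gajulapalli, Golovnev, King and Saraogi [6] derived space lower bounds for partial match from non-uniform SETH, as we do in Section 4.5. The new step is the distribution of Section 4.2. It turns worst-case queries into typical ones while admitting $Kn^{-O(\zeta)}$ hubs in the many-class case, which is what makes the two bounds meet.
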